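# A COUNTDOWN PROOF FOR THE MAXIMUM DECREASE IN UNIFORM ARC CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a feasible network with $n$ nodes and $m$ arcs, all of capacity $U$. Ghiyasvand (2016) showed that the largest common decrease of the capacities that preserves feasibility can be found in $O(m^2n)$ time. We give a simpler proof. Start with capacity zero and, for $k=m,m-1,\dots,1$, raise the capacity by $1/k$ of the demand that a maximum flow leaves unmet. The result is exactly the least feasible capacity. The algorithm examines no cut and has no stopping test, and its proof has two short steps. We also include short standard proofs of the cut formula for the optimum and, for integer data, of the bound of $O(\log(nU))$ maximum flow computations.

**Keywords:** Feasible Flow, Maximum Flow, Discrete Newton Method.

**MSC:** 90B18, 90C32.

## 1. INTRODUCTION

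Let $D=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, where each arc is an ordered pair of nodes. Each node $i$ has a real demand $d_i$, and a negative demand represents a supply. We call a capacity $c\ge 0$ *feasible* if some flow $x$ satisfies

$$\sum_{j:(j,i)\in A}x_{ji}-\sum_{j:(i,j)\in A}x_{ij}=d_i\quad(i\in N),\tag{1}$$

$$0\le x_{ij}\le c\quad((i,j)\in A).\tag{2}$$

Given a feasible capacity $U$, the *MDUAC-problem* of Ghiyasvand [4] asks for the largest $\tau$ such that $U-\tau$ is feasible. We denote this value by $\tau^*$ and write $c^*=U-\tau^*$ for the least feasible capacity. If every demand is zero, then $\tau^*=U$, so we exclude this case. We also delete isolated nodes, so that $n\le 2m$. Running times count arithmetic operations and comparisons.

The main result of [4] is that $\tau^*$, which equals the smallest average of a cut, can be computed in two ways:

- with $O(\log(nU))$ maximum flow computations, when $U$ and the demands are integers;
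- with $O(m)$ maximum flow computations, hence in $O(m^2n)$ time, for arbitrary real data.

We prove all of this, assuming only the two facts about maximum flows in Theorem 1.

The strongly polynomial algorithm of [4] follows the work of McCormick and Ervolina [9] on maximum mean cuts. Both are instances of the discrete Newton method of Dinkelbach [2]; see Radzik's survey [12] and Dadush et al. [1]. Radzik [11] and Iwano et al. [6] obtained sharper bounds for maximum mean cuts. Our aim is simplicity, and we claim no improvement in running time.

The shortest earlier proof known to us shows that the cuts found by Newton's method have fewer and fewer arcs. We recall it in Section 2.3. Our contribution is to replace the sizes of these cuts by the fixed sequence $m,m-1,\dots,1$. There is then no sequence of cuts to construct or compare, and termination needs no proof. We know of no earlier use of this fixed schedule. The idea that one step can dispose of a whole class of cuts underlies the Newton analysis, and it also appears in Kamiyama's work on quickest transshipments [7].

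Section 2 collects the preliminaries, and Section 3 derives the cut formula. Section 4 gives the weakly polynomial bound. The arguments in these three sections are standard and make the paper self-contained. The new proof is in Section 5.

## 2. PRELIMINARIES

### 2.1. *Violated sets*

For $S\subseteq N$, let $d(S)=\sum_{i\in S}d_i$, and let $\rho(S)\in\{0,\dots,m\}$ be the number of arcs entering $S$. Put

$$V_c(S)=d(S)-c\,\rho(S),\qquad h(c)=\max_{S\subseteq N}V_c(S).\tag{3}$$

We say that $S$ is *violated* at $c$ if $V_c(S)>0$. The empty set shows that $h(c)\ge0$.

### 2.2. *Computing the unmet demand*

**Theorem 1.** In a network with a source, a sink and nonnegative real capacities:

a. The maximum value of a flow equals the minimum capacity of a cut separating the source from the sink [3].

b. If there are $n$ nodes and $m$ arcs, a maximum flow and a minimum cut can be found in $O(mn)$ time [8, 10].

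The next lemma is the classical feasibility criterion (see [5]), together with its usual proof.

**Lemma 2.** For $c\ge0$, one maximum flow computation, taking $O(mn)$ time, gives $h(c)$ and a set attaining it. The capacity $c$ is feasible if and only if $h(c)=0$.

**Proof.** Give each arc of $A$ capacity $c$. Add an arc $(s,i)$ of capacity $-d_i$ whenever $d_i<0$, and an arc $(i,t)$ of capacity $d_i$ whenever $d_i>0$. This network has $n+2$ nodes and at most $3m$ arcs.

Since $U$ is feasible, summing (1) gives $d(N)=0$. So the source arcs and the sink arcs have the same total capacity $B$, and $c$ is feasible exactly when the maximum flow value is $B$. The cut with sink side $S\cup\{t\}$ has capacity

$$\sum_{i\in S,\ d_i<0}(-d_i)+\sum_{i\notin S,\ d_i>0}d_i+c\,\rho(S)=B-V_c(S).$$

By Theorem 1, the maximum flow value is $B-h(c)$, and a minimum cut gives a set attaining $h(c)$. □

Thus $h(c)$ is the demand left unmet by a maximum flow. Since $h(U)=0$, a set with $\rho(S)=0$ has $d(S)\le0$ and is never violated.

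### 2.3. *The Newton method*

This subsection is for comparison only. The algorithm of [4, Section 5] starts at $c=0$. While $h(c)>0$, it finds a set $S$ attaining $h(c)$ and moves to $c'=d(S)/\rho(S)>c$. If it then continues with a set $S'$, we have

$$V_c(S')\le V_c(S),\qquad V_{c'}(S')>0=V_{c'}(S).$$

Subtracting gives $(c'-c)\rho(S')<(c'-c)\rho(S)$. So the values of $\rho$ strictly decrease, and there are at most $m$ iterations [9, 12]. One then checks separately that the final capacity is optimal.

## 3. THE MAXIMUM DECREASE AND THE SMALLEST AVERAGE CUT

For a set with $\rho(S)\ge1$, the *average* of its cut is $\psi(S)=U-d(S)/\rho(S)$, as in [4].

**Theorem 3.** We have

$$c^*=\max_{\rho(S)\ge1}\frac{d(S)}{\rho(S)},\qquad\text{that is,}\qquad \tau^*=\min_{\rho(S)\ge1}\psi(S).\tag{4}$$

**Proof.** By Lemma 2, a capacity $c\ge0$ is feasible exactly when $c\ge d(S)/\rho(S)$ for all $S$ with $\rho(S)\ge1$. The largest of these ratios is positive, as $S=\{i:d_i>0\}$ shows. □

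In particular, $S$ has smallest average if and only if $d(S)/\rho(S)$ is a feasible capacity.

## 4. A WEAKLY POLYNOMIAL BOUND

The following is the binary search of [4], carried out on a fixed grid.

```
Begin
   By binary search, find the largest integer j in [0, m²U]
      with h(j/m²) > 0;
   Let S attain h(j/m²);
   Return U − d(S)/ρ(S);
End.
```

Algorithm 1. Binary search for integer data.

**Theorem 4.** If $U$ and the demands are integers, Algorithm 1 returns $\tau^*$ after $O(\log(nU))$ maximum flow computations.

**Proof.** We have $h(c)>0$ exactly when $c<c^*$, and $0<c^*\le U$. So $j$ exists, and the search uses $O(\log(m^2U))=O(\log(nU))$ maximum flows. Since $S$ is violated at $j/m^2$, formula (4) gives

$$\frac{j}{m^2}<\frac{d(S)}{\rho(S)}\le c^*\le\frac{j+1}{m^2}.$$

The two middle terms are fractions with denominators at most $m$, and they differ by less than $1/m^2$. Hence they are equal. □

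## 5. A STRONGLY POLYNOMIAL BOUND BY COUNTING DOWN

```
Begin
   c := 0;
   For k = m, m−1, ..., 1 do  c := c + h(c)/k;
   Return U − c;
End.
```

Algorithm 2. The countdown.

**Theorem 5.** For arbitrary real data, Algorithm 2 returns $\tau^*$. It uses $m$ maximum flow computations and runs in $O(m^2n)$ time.

**Proof.** The cost is immediate from Lemma 2. Call the pass with counter $k$ *round $k$*. Since $c$ never decreases, a set that is not violated never becomes violated.

*The final capacity is at least $c^*$.* Let $\rho(S)=k\ge1$. At the start of round $k$ we have $V_c(S)\le h(c)$, and this round lowers $V_c(S)$ by $k\cdot h(c)/k=h(c)$. So no set $S$ is violated after round $\rho(S)$, and the final capacity is feasible.

*The capacity never exceeds $c^*$.* Suppose that round $k$ changes $c$, and let $S$ attain $h(c)>0$. As $S$ is still violated, its round has not passed, so $1\le\rho(S)\le k$. By (4), the new capacity is

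$$c+\frac{h(c)}{k}\ \le\ c+\frac{h(c)}{\rho(S)}\ =\ \frac{d(S)}{\rho(S)}\ \le\ c^*.\qquad\square\tag{5}$$

**Remark 6 (an optimal cut).** Algorithm 2 needs only the values of the maximum flows, but it also yields a smallest average cut. In the last round that changes $c$, the left side of (5) equals $c^*$. So equality holds throughout, and any set attaining $h(c)$ in that round has smallest average.

**Remark 7 (size of the numbers).** Suppose the demands are rational with common denominator $q$. By (3) and induction, the capacity after round $k$ is an integer multiple of $1/(q\,m(m-1)\cdots k)$, and it lies in $[0,c^*]$. All numbers therefore have polynomial length, so the algorithm is strongly polynomial in the usual sense.

**Remark 8 (the Newton iteration bound).** The first step of the proof also gives the iteration bound of [4, Theorem 11]. The Newton step for a set $S$ raises $c$ by $h(c)/\rho(S)$, so it leaves no violated set with $\rho(S)$ or more entering arcs. Hence at most $m$ such steps occur. By (4), none of them passes $c^*$.

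**Example 1.** Take the arcs $(1,2),(1,3),(1,4)$, the demands $d=(-12,8,3,1)$, and $U=10$. Here

$$h(c)=\max(8-c,0)+\max(3-c,0)+\max(1-c,0).$$

Algorithm 2 runs as follows.

| $k$ | $c$ | $h(c)$ | $c+h(c)/k$ |
|---|---|---|---|
| 3 | 0 | 12 | 4 |
| 2 | 4 | 4 | 6 |
| 1 | 6 | 2 | 8 |

Thus $c^*=8$ and $\tau^*=2$. Newton's method visits $0,4,8$. The countdown also visits $6$, which is not the ratio $d(S)/\rho(S)$ of any violated set. It may therefore take more steps than Newton's method on a given network, while having the same bound $m$.
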